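# The Implicit Bias of AdamW on Factorized Networks: From the $\ell_\infty$-Margin to Its Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

On linear models, Adam maximizes the $\ell_\infty$-margin, just as sign gradient descent does. The corresponding results for neural networks assume that the iterates converge, and conclude only that the limit is a KKT point of a nonconvex $\ell_\infty$ problem. We show that when the second moment has a long memory, Adam with decoupled weight decay (AdamW) solves the *relaxation* of that problem instead. Consider a wide network whose output is quadratic in its weights, such as an embedding model. From any initialization, and with a tiny perturbation of the gradients, the averaged predictor of AdamW approaches the global optimum of a semidefinite program in polynomial time. On separable data with small weight decay, it nearly attains the maximum semidefinite margin, which for embeddings is the max-norm margin. The relaxation can be strictly better than the $\ell_\infty$ problem. On a data set of four points, AdamW oscillates forever, and its average loss is below the loss of every point in the $\ell_\infty$-ball.

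## 1 Introduction

Adam (Kingma and Ba, 2015) and AdamW (Loshchilov and Hutter, 2019) are the default optimizers for large neural networks. A network can fit its data in many ways, so a theory of these optimizers has to say which fit they select.

The prevailing answer is that Adam resembles sign gradient descent and prefers weights of small $\ell_\infty$-norm. Zhang, Zou and Cao (2024) proved that Adam attains the maximum $\ell_\infty$-margin on linearly separable data, and predicted a similar result for homogeneous networks. Gronich and Vardi (2026a,b) showed that, for suitable learning rates, a limiting direction on such a network is a KKT point of the $\ell_\infty$-margin problem. Xie and Li (2024) showed that a limit of AdamW with weight decay $\lambda$ is a KKT point of the loss under the constraint $\|w\|_\infty\le1/\lambda$. These results for nonlinear models assume convergence, and a KKT point can be far from optimal. An efficient guarantee of global optimality cannot be expected either, because the $\ell_\infty$ problem for a quadratic network contains Max-Cut.

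Our starting point is the norm bound in Zhang et al. (2024, Lemma 6.4), which builds on Xie and Li (2024). Its proof controls the *mean square over time* of each coordinate of the update. For a linear model, convexity turns this into an $\ell_\infty$ bound with no loss. For a quadratic model, a mean-square bound on each weight gives the constraint of a semidefinite relaxation. We show that AdamW can exploit this weaker constraint in full. The deciding quantity is
$$\kappa=\frac{1-\beta_2}{\eta\lambda},$$
the time scale of weight decay divided by the memory of the second moment.

**Theorem 1.1 (Simplified version of Theorem 4.3).** *Let $W\in\mathbb R^{N\times r}$ with $r>N$, and let the loss be $F(WW^\top/r)$, where $F$ is smooth, convex and nonnegative. Run AdamW with stability constant $\epsilon$ and slightly perturbed gradients, from any initialization. Suppose that $\eta$, $\kappa$ and the perturbation are polynomially small and that $T$ is polynomially large. Then with probability at least $1-\delta$, the matrices $X_t=W_tW_t^\top/r$ satisfy*
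$$\max_a\frac1T\sum_{t<T}X_t[a,a]\le\frac{1+\delta}{\lambda^2},\qquad \frac1T\sum_{t<T}F(X_t)\le\min_{\substack{X\succeq0\\ \operatorname{diag}X\le\lambda^{-2}}}F(X)+\frac{F(0)N}{r}+\frac{Nr\epsilon}{\lambda}+\delta .$$

- We characterize AdamW with long memory on a broad class of smooth nonconvex losses, without assuming convergence. Its preconditioner acts as a Lagrange multiplier, and most iterates are approximate second-order stationary points of the Lagrangian (Theorem 4.2).
- For factorized networks this gives a global result: the implicit objective is a convex program (Theorem 4.3 and Corollary 4.4). For the logistic loss, the width needed to approach its optimal value does not depend on $N$.
- The $\ell_\infty$ description fails whenever the relaxation has a gap and the network is wide enough. On four data points, the outputs allowed by the $\ell_\infty$-ball obey Bell's bound $1/2$, while AdamW approaches Tsirelson's bound $1/\sqrt2$ (Section 5). As $\eta\to0$, the change between the two behaviours occurs at $1-\beta_2\approx\eta\lambda$, up to logarithmic factors.
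- For every $\kappa$, and with no perturbation, each linearly stable fixed point is globally optimal up to an explicit dimension-free factor in the constraint (Theorem 4.6). For a common choice of hyperparameters the factor is below $18$. Sign gradient descent has no such guarantee.

**Notation.** We write $w[k]$ for an entry of a vector and $D[k]$ for a diagonal entry of a diagonal matrix. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|w\|_D^2=w^\top Dw$. For a symmetric matrix $H$, let $[H]_-$ be the smallest $s\ge0$ with $H+sI\succeq0$. Time averages are written $\operatorname{avg}_T x_t=\frac1T\sum_{t=0}^{T-1}x_t$.

## 2 Additional Related Work

**Implicit bias of Adam.** Fan, Schmidt and Thrampoulidis (2025) extended the linear theory to several classes. Baek, Song and Yun (2025) studied per-sample updates, and Fan and Szepesvári (2026) studied a positive stability constant. Tsilivis et al. (2024) proved KKT results for steepest descent on homogeneous networks. Gronich and Vardi (2026b) found that for learning rates above a depth-dependent threshold, the normalized preconditioner freezes and the bias depends on the trajectory. In our regime the preconditioner keeps adapting, and the objective does not depend on the trajectory. Xie and Li (2024) observed on a small transformer that AdamW can leave the $\ell_\infty$-ball when $\kappa<1$. Our results identify what it optimizes when $\kappa$ is small.

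**Semidefinite programs and reweighting.** Solving an $\ell_\infty$ problem by reweighting squared norms goes back to Lawson (1961). Klein and Lu (1996) used reweighting for the Max-Cut relaxation of Goemans and Williamson (1995). Leleu et al. (2019) designed a related amplitude feedback to destabilize local minima of spin systems. Cohen et al. (2025) argued that at the edge of stability, the preconditioner of RMSProp solves a semidefinite program defined by the Hessian. That program describes the step sizes, whereas ours describes the learned predictor.

**Saddle points and factorized landscapes.** Our escape argument adapts the two-trajectory coupling of Jin et al. (2017) to a preconditioner that depends on the trajectory. Staib et al. (2019) studied saddle escape for adaptive methods without weight decay. Our landscape lemma uses the kernel argument for Burer–Monteiro factorizations (Bach, Mairal and Ponce, 2008; Journée et al., 2010), with random test directions as in Mei et al. (2017).

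## 3 Problem Settings

Let $\mathcal R:\mathbb R^d\to\mathbb R$ be the training loss. Starting from $w_0$ and $m_{-1}=v_{-1}=0$, AdamW iterates
$$g_t=\nabla\mathcal R(w_t)+\sigma\xi_t,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$w_{t+1}=w_t-\eta\Big(\frac{m_t}{\sqrt{v_t}+\epsilon}+\lambda w_t\Big).\tag{3.1}$$
Operations are entrywise, $\eta,\lambda,\epsilon>0$, and $\beta_1,\beta_2\in[0,1)$. As in Zhang et al. (2024), there is no bias correction.

The vectors $\xi_t$ are independent and uniform on $[-1,1]^d$. A global result for every initialization needs some perturbation, since for the networks below $w=0$ is a fixed point when $\sigma=0$.

We define
$$D_t=\operatorname{diag}(\sqrt{v_{t-1}}+\epsilon),\qquad S(w,D)=\sum_{k=1}^dD[k]\big(1-\lambda^2w[k]^2\big),\qquad \Phi_D(w)=\mathcal R(w)-\frac{S(w,D)}{2\lambda}.$$
Thus $\Phi_D$ is the Lagrangian for the constraints $\lambda^2w[k]^2\le1$. Its derivatives are $\nabla\Phi_D(w)=\nabla\mathcal R(w)+\lambda Dw$ and $\nabla^2\Phi_D(w)=\nabla^2\mathcal R(w)+\lambda D$.

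In a *factorized network*, $w$ is a matrix $W\in\mathbb R^{N\times r}$ whose $r$ columns are neurons. Then $d=Nr$, and
$$\mathcal R(w)=F(X(w)),\qquad X(w)=WW^\top/r,\tag{3.2}$$
where $F$ is a convex, nonnegative $C^3$ function on symmetric matrices. For binary classification, the inputs are symmetric matrices $A_i$, the labels are $y_i\in\{\pm1\}$, and
$$F(X)=\frac1n\sum_{i=1}^n\ell\big(y_i\langle A_i,X\rangle\big),\qquad \ell(z)=\log(1+e^{-z}),\qquad B=\max_i\sum_{a,b}|A_i[a,b]|.\tag{3.3}$$

To see what this covers, split the rows of $W$ into blocks $U$ and $V$.

- The input $A=\frac12\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$ gives the *bilinear* output $\langle Z,UV^\top\rangle/r$. If $U$ has one row, this is a two-layer linear network. If $Z=e_ae_b^\top$, it is an *embedding model* for pairs of tokens $(a,b)$.
- The input $A=\operatorname{diag}(xx^\top,-xx^\top)$ gives a two-layer network with quadratic activation.
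- Multiclass cross-entropy with logits $UV^\top x/r$ is also of the form (3.2).

The semidefinite relaxation and the two margins of interest are
$$\mathrm{OPT}(s)=\min_{X\succeq0,\ \operatorname{diag}X\le s}F(X),$$
$$\gamma_{\rm sdp}=\max_{X\succeq0,\ \operatorname{diag}X\le1}\ \min_iy_i\langle A_i,X\rangle,\qquad \gamma_\infty=\sup_r\max_{\|w\|_\infty\le1}\min_iy_i\langle A_i,X(w)\rangle .$$
We always have $\gamma_\infty\le\gamma_{\rm sdp}$. For a two-layer linear network with one output, both equal the $\ell_\infty$-margin studied by Zhang et al. (2024).

For bilinear networks, $\gamma_{\rm sdp}$ is the max-norm margin of Srebro and Shraibman (2005). Here the unit max-norm ball consists of the matrices $(\langle u_a,u'_b\rangle)_{a,b}$ with all $\|u_a\|,\|u'_b\|\le1$. Grothendieck's inequality states that this ball lies in $K_G$ times the convex hull of the rank-one sign matrices, with $K_G<1.783$ (Krivine, 1979). Hence $\gamma_{\rm sdp}\le K_G\gamma_\infty$ for bilinear networks.

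## 4 Main Results

Our first theorem does not use the factorized structure. It needs one assumption.

**Assumption 4.1.** $\mathcal R$ is twice differentiable with a locally Lipschitz Hessian. There is $K\ge0$ such that $\langle\nabla\mathcal R(w),w\rangle\ge-K$ for all $w$.

This covers sufficiently smooth homogeneous networks of any depth. Indeed, let $\mathcal R=F\circ f$, with $F$ convex and nonnegative and $f$ homogeneous of degree $q$. Then $\langle\nabla\mathcal R(w),w\rangle=q\langle\nabla F(f),f\rangle\ge-qF(0)$. In particular, (3.2) satisfies the assumption.

To state quantitative bounds, put
$$E=\epsilon\|w_0\|^2+4(K+1)/\lambda+4,\qquad \rho=\sqrt{2E/\epsilon}.$$
Let $M$ bound $|\mathcal R|$, $\|\nabla\mathcal R\|$, $\|\nabla^2\mathcal R\|$ and the Lipschitz constant of $\nabla^2\mathcal R$ on $\{\|w\|\le\rho+1\}$. Set
$$Q=2+d+\rho+M+\epsilon+\epsilon^{-1}+\lambda+\lambda^{-1}+(1-\beta_1)^{-1}.$$
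For the loss (3.3), $M$ can be taken polynomial in $B$ and $\rho$.

**Theorem 4.2.** *There is an absolute constant $c$ with the following property. Suppose that Assumption 4.1 holds. Let $\delta\in(0,1)$ and $\eta,\sigma\in(0,1/2]$, put $P=(Q/\delta)\log\frac1{\eta\sigma}$, and suppose that*
$$\max\{\eta,\sigma,\kappa\}\le P^{-c}.\tag{4.1}$$
*Then with probability at least $1-\delta$, the following hold for all $T\ge T_0:=P^c/(1-\beta_2)$:*

*(a) $\operatorname{avg}_T\lambda^2w_t[k]^2\le1+\delta$ for every $k$;*

*(b) $\operatorname{avg}_TS(w_t,D_t)\le2d\epsilon+\delta$;*

*(c) $\operatorname{avg}_T\big(\|\nabla\Phi_{D_t}(w_t)\|+[\nabla^2\Phi_{D_t}(w_t)]_-\big)\le\delta$.*

Condition (4.1) holds when $\eta=\sigma=\kappa$ is a sufficiently large fixed power of $\delta/Q$. In that case $T_0$ is polynomial in $Q/\delta$. The perturbation may be far smaller, because it enters the requirements on $\eta$, $\kappa$ and $T$ only through $\log(1/\sigma)$.

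Parts (a) and (b) are feasibility and complementary slackness, both averaged over time. Part (c) is what separates AdamW from a method for the $\ell_\infty$ problem. At a local minimizer over the $\ell_\infty$-ball, the Hessian of the Lagrangian is unrestricted along coordinates with positive multipliers. Part (c) makes it nearly positive semidefinite in *all* directions. For factorized networks, this is a certificate of global optimality.

Let $\bar X_T=\operatorname{avg}_TX(w_t)$. The predictor $A\mapsto\langle A,\bar X_T\rangle$ is the time average of the network's predictions.

**Theorem 4.3.** *Let $\mathcal R$ have the form (3.2), and assume the conditions of Theorem 4.2 with a sufficiently large absolute constant $c$. With probability at least $1-\delta$, for all $T\ge T_0$, we have $\operatorname{diag}\bar X_T\le(1+\delta)/\lambda^2$ and the following bounds.*

- *If $r>N$, then*
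$$\mathrm{OPT}\Big(\frac{1+\delta}{\lambda^2}\Big)\le F(\bar X_T)\le\operatorname{avg}_T\mathcal R(w_t)\le\mathrm{OPT}\Big(\frac{1-N/r}{\lambda^2}\Big)+\frac{d\epsilon}\lambda+\delta.\tag{4.2}$$
- *If $F$ is the logistic loss (3.3), then for every width $r$,*
$$F(\bar X_T)\le\operatorname{avg}_T\mathcal R(w_t)\le\mathrm{OPT}(\lambda^{-2})+\frac{B^2}{r\lambda^4}+\frac{d\epsilon}\lambda+\delta.\tag{4.3}$$

Convexity gives $\mathrm{OPT}((1-x)s)\le\mathrm{OPT}(s)+xF(0)$ for $x\in[0,1]$, which yields Theorem 1.1. Now fix $F$ and $\lambda$, and let $N/r$, $d\epsilon$ and $\delta$ tend to zero. By compactness, $\bar X_T$ approaches the solution set of the semidefinite program. The average loss approaches its optimal value.

The theorem also describes individual iterates. Let $X^*$ attain $\mathrm{OPT}(\lambda^{-2})$, and let $\mathcal B_F$ be the Bregman divergence of $F$. Since $\bar X_T/(1+\delta)$ is feasible, first-order optimality of $X^*$ gives
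$$\operatorname{avg}_T\mathcal B_F(X(w_t),X^*)\le\operatorname{avg}_T\mathcal R(w_t)-F(X^*)+\delta\,|\langle\nabla F(X^*),X^*\rangle| .$$
For the logistic loss, most iterates therefore have nearly the same training outputs as $X^*$ in this limit.

On separable data, small weight decay turns (4.2) into margin maximization.

**Corollary 4.4.** *In Theorem 4.3, let $F$ be the logistic loss and $r>N$. Put $q=(1-N/r)\gamma_{\rm sdp}/\lambda^2$. If $q\ge\log(4n)$ and $d\epsilon/\lambda+\delta\le e^{-q}$, then on the same event,*
$$\gamma_{\rm sdp}\ \ge\ \frac{\min_iy_i\langle A_i,\bar X_T\rangle}{\max_a\bar X_T[a,a]}\ \ge\ \frac{(1-N/r)\gamma_{\rm sdp}-\lambda^2\log(4n)}{1+\delta}.$$

Long memory is necessary for these conclusions. With short memory the weights stay near the $\ell_\infty$-ball. This fact is essentially Lemma 4.3 of Xie and Li (2024), and we record it in the form we need.

**Proposition 4.5.** *Suppose that $\|\nabla\mathcal R(w)\|_\infty\le G_0(1+\|w\|_\infty)$ for all $w$, as is true for (3.3). Let $\beta_1\le\beta_2$, $\eta\lambda\le1$, $0\le\sigma\le1$ and $\kappa\ge1$. Then*
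$$\limsup_{t\to\infty}\lambda^2\|w_t\|_\infty^2\le1+C'/\kappa,$$
*where $C'$ depends only on $G_0,\lambda,\epsilon$ and $w_0$.*

Fix a problem and let $\sigma=\eta\to0$. Proposition 4.5 confines AdamW to the ball when $\kappa\to\infty$. Theorem 4.3 applies when $\kappa$ is below an inverse power of $\log(1/\eta)$. The next theorem covers the values in between, at the price of concerning only fixed points.

When $\sigma=0$, AdamW is a map on the states $(w_t,m_{t-1},v_{t-1})$. We call a fixed point *linearly stable* if the Jacobian there has spectral radius at most one.

**Theorem 4.6.** *Let $\mathcal R$ have the form (3.2) with $r>N$. Let $\sigma=0$ and $\beta_1<\beta_2$, and put*
$$\Gamma=(1+\sqrt\kappa)^2\,\frac{1-\beta_1+\eta\lambda\sqrt\kappa}{\beta_2-\beta_1}.$$
*Every linearly stable fixed point satisfies $\|w\|_\infty<1/\lambda$ and*
$$\mathcal R(w)\le\mathrm{OPT}\Big(\frac{1-N/r}{\Gamma\lambda^2}\Big)+\frac{d\epsilon}\lambda .$$

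No smallness condition is imposed here. For $\eta=10^{-3}$, $\lambda=0.1$ and $(\beta_1,\beta_2)=(0.9,0.999)$, we have $\kappa=10$ and $\Gamma<18$. The theorem does not assert that a stable fixed point exists, and in the first example below none does when $\Gamma$ is close to one.

## 5 Examples

The examples in this section are worked out exactly. We report no numerical experiments.

**AdamW beats the whole $\ell_\infty$-ball.** Take an embedding model with two row tokens and two column tokens, so that $N=4$. Use the logistic loss on all four pairs, with labels $y_{11}=y_{12}=y_{21}=1$ and $y_{22}=-1$.

A neuron $(u_1,u_2,u_1',u_2')$ with entries bounded by $s$ satisfies $u_1(u_1'+u_2')+u_2(u_1'-u_2')\le2s^2$. This is the Bell inequality of Clauser et al. (1969). The mean of the four margins is thus at most $\|w\|_\infty^2/2$, and Jensen's inequality gives
$$\mathcal R(w)\ge\ell\big(\|w\|_\infty^2/2\big)\quad\text{at every width}.\tag{5.1}$$
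In contrast, the row vectors $e_1,e_2$ and the column vectors $(e_1\pm e_2)/\sqrt2$ give all four pairs margin $1/\sqrt2$. This is the largest possible mean margin for vectors in the unit ball (Tsirelson, 1980), so $\mathrm{OPT}(s)=\ell(s/\sqrt2)$.

**Corollary 5.1.** *On these data, fix $\lambda>0$ and $r\ge14$. There is $c_0>0$, depending only on $\lambda$ and $r$, with the following property. If $d\epsilon/\lambda+\delta\le c_0$, then on the event of Theorem 4.3, for all $T\ge T_0$,*
$$\operatorname{avg}_T\mathcal R(w_t)\le\min_{\|w\|_\infty\le1/\lambda}\mathcal R(w)-c_0,$$
*and at least $c_0T$ of the first $T$ iterates satisfy $\lambda\|w_t\|_\infty\ge1+c_0$.*

*Proof.* Put $q=(1-4/r)/(\sqrt2\lambda^2)$. Since $r\ge14$, we have $q>1/(2\lambda^2)$. For small $c_0$, therefore,
$$\ell(q)+2c_0\le(1-c_0)\,\ell\big((1+c_0)^2/(2\lambda^2)\big).$$
By (4.2), the average loss is at most $\ell(q)+c_0$. Both claims follow from (5.1) and $\mathcal R\ge0$. ∎

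By Theorem 4.2(a), the mean iterate has $\ell_\infty$-norm at most $\sqrt{1+\delta}/\lambda$. The weights therefore oscillate with an amplitude that does not vanish as $\eta,\sigma\to0$.

The two other regimes behave as follows. With short memory, Proposition 4.5 and (5.1) give $\liminf_t\mathcal R(w_t)\ge\ell((1+C'/\kappa)/(2\lambda^2))$. Without perturbation, Theorem 4.6 and (5.1) show that no fixed point is linearly stable when $\Gamma<\sqrt2(1-4/r)$ and $\epsilon$ is small.

The gap can change the direction of the predictor as well as its scale. Add a fifth, positive pair made of two new tokens, and let $4$ divide $r$. The optimal outputs are $\lambda^{-2}(y_{ab}/2,\,1)$ over the ball and $\lambda^{-2}(y_{ab}/\sqrt2,\,1)$ over the relaxation. The former is attained by averaging the four rank-one sign matrices that differ from $(y_{ab})$ in one entry.

**A stable KKT point of sign descent can be arbitrarily bad.** Take one positive example with $A=\begin{pmatrix}1&1-b\\1-b&1\end{pmatrix}$ and $0<b<1$. Set every neuron to $(1,-1)/\lambda$. The negative gradient points out of the ball in every coordinate. Sign descent with weight decay and $\eta\lambda\le1$ therefore converges to this point from a neighbourhood. Its output is $2b/\lambda^2$, while the optimum is $(4-2b)/\lambda^2$. Letting $b\to0$ shows that Theorem 4.6 has no analogue for sign descent.

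**Embeddings are learned under any token frequencies.** Max-norm constraints give distribution-free generalization bounds (Srebro and Shraibman, 2005). Theorem 4.3 transfers these bounds to AdamW, at a width independent of the vocabulary size.

**Corollary 5.2.** *Train an embedding model with $N$ tokens and the logistic loss on $n$ independent labelled pairs from an arbitrary distribution. Assume the conditions of Theorem 4.3, with $M$ valid for every sample. With probability at least $1-2\delta$, for all $T\ge T_0$, the population loss of $\bar X_T$ exceeds the best population loss in the max-norm ball of radius $\lambda^{-2}$ by at most*
$$O\bigg(\frac1{\lambda^2}\sqrt{\frac{N+\log(1/\delta)}n}\bigg)+\frac1{r\lambda^4}+\frac{d\epsilon}\lambda+\delta .$$

## 6 Proof Sketch for Theorems 4.2 and 4.3

We state five lemmas and deduce the two theorems from them. The lemmas are proved in Appendix A.

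**Step 1. A mean-square bound on the weights.** The first lemma holds for every sequence of gradients. It is a version of the logarithmic telescoping argument of Xie and Li (2024) and Zhang et al. (2024).

**Lemma 6.1.** *Let $\beta_1\le\beta_2$ and $\eta\lambda\le1$. Put $\chi_T=\log(1+\max_{t<T}\|g_t\|_\infty^2/\epsilon^2)$. For all $k$ and $T\ge1$,*
$$\operatorname{avg}_T\lambda^2w_t[k]^2\le1+\frac{\lambda w_0[k]^2}{\eta T}+\frac{\chi_T}{(1-\beta_2)T},\qquad \lambda^2w_T[k]^2\le1+(1-\eta\lambda)^T\lambda^2w_0[k]^2+\frac{\chi_T}\kappa .$$

For bounded gradients, the error in the first bound vanishes as $T\to\infty$. The error in the second is small only when $\kappa$ is large.

**Step 2. Freezing the preconditioner.** In Steps 2–5 we assume the conditions of Theorem 4.2. The letter $C$ denotes an absolute power of $Q$, which may change from line to line. Define
$$J=\lceil P^{c_1}/\eta\rceil,\qquad\tau=\eta J,\qquad\zeta=P^{-c_2},\qquad\nu=\eta+\sigma+\sqrt{\kappa\tau}.$$
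The absolute constants $c_1,c_2,c$ are chosen in this order, each large relative to the previous ones. The powers hidden in $C$ do not depend on them.

We have $P^{c_1}\le\tau\le2P^{c_1}$ and $\nu\le4P^{(c_1-c)/2}$. Thus $\nu$ can be made smaller than any fixed monomial in $\zeta$, $1/\tau$ and $1/P$. We may also assume that $\lambda\tau\ge1$, $2\eta\lambda\le1$, $\kappa\lambda\le1$ and $\beta_1\le\beta_2$.

Window $j$ consists of the times $t_0\le t\le t_0+J$, where $t_0=jJ$. Within it we write $D=D_{t_0}$ and use the standard auxiliary sequence for momentum methods,
$$z_t=w_t-\frac{\eta\beta_1}{1-\beta_1}D^{-1}m_{t-1}.$$

**Lemma 6.2.** *For every realization of the noise, $\|w_t\|\le\rho$ for all $t$. In each window, $\|D_t-D\|\le C\nu$ and $\|z_t-w_t\|\le C\eta$. For $t_0\le t<t_0+J$,*
$$z_{t+1}=z_t-\eta D^{-1}\nabla\Phi_D(z_t)+\eta e_t,\qquad\|e_t\|\le C\nu.\tag{6.1}$$

On each window, then, AdamW is close to preconditioned gradient descent on the Lagrangian.

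**Step 3. Most windows are quiet.** Call a window *quiet* if $\|w_t-w_{t_0}\|\le\zeta$ throughout it. Movement decreases the Lagrangian, and the slow change of $D_t$ can restore only a little of that decrease.

**Lemma 6.3.** *Let $L\ge P^{c/2}$. For every realization of the noise, at most $\delta L$ of the first $L$ windows fail to be quiet, and $\operatorname{avg}_{LJ}\|\nabla\Phi_{D_t}(w_t)\|\le2\delta$.*

**Step 4. Negative curvature forces movement.**

**Lemma 6.4.** *Condition on the noise before time $t_0$. If $[\nabla^2\Phi_D(w_{t_0})]_->\delta$, then the window starting at $t_0$ is quiet with probability at most $3/4$.*

This lemma is where AdamW departs from sign descent. With short memory, the denominator in (3.1) cancels a small change in the size of the gradient, and negative curvature has no effect at a vertex of the ball. With long memory, a perturbation grows before the denominator can respond.

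To prove this, we compare two runs whose noises differ by the same small shift at every step of the window. Spreading out the shift keeps the two preconditioners close *relative to the distance between the runs*, even where $v_t$ is near zero.

**Step 5. Finalizing the proof of Theorem 4.2.** It suffices to obtain errors $C\delta$. Replacing $\delta$ by $\delta/C$ then only increases $c$.

*Part (a).* Lemma 6.2 gives $\|g_t\|_\infty\le M+1$. For $T\ge T_0$ we have $\eta T\ge(1-\beta_2)T\ge P^c$. The claim follows from Lemma 6.1.

*Part (c).* Let $b_j$ indicate that window $j$ starts with $[\nabla^2\Phi_D(w_{t_0})]_->\delta$. Let $n_j$ indicate that it is not quiet. The variables $b_j(1/4-n_j)$ are bounded by one in absolute value. By Lemma 6.4, their conditional means given the earlier windows are nonpositive. Azuma's inequality gives
$$\mathbb P\Big(\sum_{j<L}b_j(1/4-n_j)>\delta L\Big)\le e^{-\delta^2L/2}.$$
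These probabilities sum to at most $\delta$ over $L\ge P^{c/2}$. Outside the union of these events, Lemma 6.3 gives $\sum_{j<L}b_j\le8\delta L$.

In a window with $b_j=n_j=0$, we have $[\nabla^2\Phi_{D_t}(w_t)]_-\le\delta+C(\zeta+\nu)\le2\delta$. In the remaining windows, of which there are at most $9\delta L$, this quantity is at most $M$. For $T\ge T_0$, take $L=\lceil T/J\rceil$. Then $L\ge P^{c/2}$ and $LJ\le2T$. Together with the gradient bound in Lemma 6.3, this proves (c).

*Part (b).* The function $\varphi(v)=\int_0^v(\sqrt s+\epsilon)^{-1}ds$ is concave and nonnegative. Hence
$$\varphi(v_t[k])-\varphi(v_{t-1}[k])\le(1-\beta_2)\,\frac{g_t[k]^2-v_{t-1}[k]}{D_t[k]}.$$
Also, $v_{t-1}[k]/D_t[k]=(D_t[k]-\epsilon)^2/D_t[k]\ge D_t[k]-2\epsilon$. Summing over $t$ and $k$, and using $v_{-1}=0$, we obtain
$$\operatorname{avg}_T\,g_t^\top D_t^{-1}g_t\ge\operatorname{avg}_T\operatorname{tr}D_t-2d\epsilon .$$
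Since $\lambda D_tw_t=-g_t+\sigma\xi_t+\nabla\Phi_{D_t}(w_t)$, we have
$$\lambda^2w_t^\top D_tw_t\ge g_t^\top D_t^{-1}g_t-C\big(\sigma+\|\nabla\Phi_{D_t}(w_t)\|\big).$$
These two inequalities and part (c) give (b). ∎

**Step 6. From curvature to global optimality.** The last lemma reads the preconditioner as a dual solution of the semidefinite program.

**Lemma 6.5.** *Let $\mathcal R$ have the form (3.2). Suppose that $\nabla^2\mathcal R(w)+\Gamma\lambda D+sI\succeq0$, where $D\succ0$ is diagonal, $\Gamma\ge1$ and $s\ge0$. Put*
$$\Xi=\frac{\|w\|\,\|\nabla\Phi_D(w)\|}2+\frac{sd}{2\lambda^2}+\frac{S(w,D)}{2\lambda}.$$
*If $r>N$, then $\mathcal R(w)\le\mathrm{OPT}\big(\frac{1-N/r}{\Gamma\lambda^2}\big)+\Xi$. For the logistic loss and any $r$,*
$$\mathcal R(w)\le\mathrm{OPT}\Big(\frac1{\Gamma\lambda^2}\Big)+\Xi+\frac B{2r\lambda^2}\sum_a\alpha_aX(w)[a,a],\qquad\alpha_a=\frac1n\sum_{i,b}|A_i[a,b]|.$$

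*Proof of Theorem 4.3.* Theorem 4.2(a) gives the bound on $\operatorname{diag}\bar X_T$, and hence the first inequality in (4.2). Jensen's inequality gives $F(\bar X_T)\le\operatorname{avg}_T\mathcal R(w_t)$.

Apply Lemma 6.5 to $(w_t,D_t)$ with $\Gamma=1$ and $s=[\nabla^2\Phi_{D_t}(w_t)]_-$. By Theorem 4.2(b,c) and $\|w_t\|\le\rho$, the time average of $\Xi$ is at most $d\epsilon/\lambda+C\delta$. For the logistic loss, we also have $\sum_a\alpha_a\bar X_T[a,a]\le2B/\lambda^2$. Replacing $\delta$ by $\delta/C$ gives (4.2) and (4.3). ∎

## 7 Conclusion and Future Work

AdamW with long memory enforces its $\ell_\infty$ constraint through slowly changing multipliers, and so enforces it only in mean square. For a convex loss this does not change the optimal value. For wide factorized networks it replaces a combinatorial problem by its semidefinite relaxation, which AdamW solves globally.

The results have three limitations. First, they need $\lambda>0$, so they do not settle the behaviour of Adam without weight decay. Second, Theorems 4.2 and 4.3 need a perturbation and a learning rate that is polynomially small in $\epsilon$, with an exponent that we have not optimized. Only Proposition 4.5 and Theorem 4.6 cover practical hyperparameters. Third, for deeper smooth networks we obtain the conditions of Theorem 4.2 but no global guarantee. It would be particularly useful to extend Theorem 4.6 from fixed points to all long-run behaviour.

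## Appendix A. Proofs for Section 6

### A.1 Proof of Lemma 6.1

Fix a coordinate and omit its index. Put $v_t=0$ for $t<0$, and define
$$b=\frac{\beta_2-\beta_1}{1-\beta_2},\qquad\pi_s=(1-\beta_1)\beta_1^{s-1}\quad(s\ge1).$$
Then $\sum_{s\ge1}\pi_s=1$. Jensen's inequality and the identity $(1-\beta_2)g_t^2=v_t-\beta_2v_{t-1}$ give
$$m_t^2\le(1-\beta_1)\sum_{s=0}^t\beta_1^sg_{t-s}^2=v_t+b\sum_{s\ge1}\pi_s(v_t-v_{t-s}).$$

Let $u_t=m_t/(\sqrt{v_t}+\epsilon)$, $\psi_t=\log(1+v_t/\epsilon^2)$ and $U_t=\sum_{s\ge0}\beta_1^s\psi_{t-s}$. Divide the last display by $v_t+\epsilon^2$ and use $1-x\le-\log x$. This yields
$$u_t^2\le1+b\sum_{s\ge1}\pi_s(\psi_t-\psi_{t-s})=1+b(U_t-U_{t-1}).$$
Here $U_{-1}=0$, $U_t\ge0$ and $bU_{T-1}\le\chi_T/(1-\beta_2)$.

Since $\lambda w_{t+1}=(1-\eta\lambda)\lambda w_t-\eta\lambda u_t$, convexity gives
$$\lambda^2w_{t+1}^2\le(1-\eta\lambda)\lambda^2w_t^2+\eta\lambda\big(1+b(U_t-U_{t-1})\big).$$
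Summing over $t<T$ proves the first bound. For the second, unroll the recursion. Summation by parts and $U_t\ge0$ give $\sum_{t<T}(1-\eta\lambda)^{T-1-t}(U_t-U_{t-1})\le U_{T-1}$, which completes the proof. ∎

### A.2 Proof of Lemma 6.2

The identity $m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})=g_t$ turns (3.1) into
$$z_{t+1}=z_t-\eta(D^{-1}g_t+\lambda w_t)-\eta(D_{t+1}^{-1}-D^{-1})m_t.\tag{A.1}$$
We show by induction that $\|w_t\|\le\rho$ for all $t$, and that $\|w_{t_0}\|_{D_{t_0}}^2\le E$ at the start of every window. Both statements hold at time zero, since $D_0=\epsilon I$.

Suppose that they hold up to a time $t$ with $t_0\le t<t_0+J$. For $s\le t$, the entries of $g_s$, $m_s$ and $\sqrt{v_s}$ are at most $M+1$ in absolute value. It follows that $\|w_{t+1}-w_t\|\le C\eta$, and that $\|z_s-w_s\|\le C\eta$ for $t_0\le s\le t+1$. All these points lie in the ball of radius $\rho+1$.

Each step changes an entry of $v$ by at most $(1-\beta_2)(M+1)^2$. Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we get
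$$\|D_{t+1}-D\|\le(M+1)\sqrt{(1-\beta_2)J}=(M+1)\sqrt{\kappa\lambda\tau}\le C\nu .$$
All preconditioners are at least $\epsilon I$, so (A.1) implies (6.1) at time $t$. By Assumption 4.1,
$$\|z_{t+1}\|_D^2\le\|z_t\|_D^2-2\eta\langle\nabla\Phi_D(z_t),z_t\rangle+C\eta\nu\le(1-2\eta\lambda)\|z_t\|_D^2+2\eta(K+1).$$

The same inequality holds at the earlier times of the window. Moreover, $\|z_s\|_D^2$ and $\|w_s\|_{D_s}^2$ differ by at most $C\nu\le1$. Since $(K+1)/\lambda+1\le E/4$, we obtain
$$\|w_{t+1}\|_{D_{t+1}}^2\le e^{-2\eta\lambda(t+1-t_0)}(E+1)+E/4 .$$
As $E\ge4$, the right side is at most $2E$, so $\|w_{t+1}\|\le\rho$. When $t+1=t_0+J$, it is at most $e^{-2}(E+1)+E/4\le E$. This closes the induction. ∎

### A.3 Proof of Lemma 6.3

For window $j$, put $\mathcal E_j=\eta\sum_{t=t_0}^{t_0+J-1}\|\nabla\Phi_D(z_t)\|^2$. Taylor's theorem, (6.1) and $\|D\|\le M+1+\epsilon$ give
$$\Phi_D(z_{t+1})\le\Phi_D(z_t)-\frac{\eta\|\nabla\Phi_D(z_t)\|^2}{M+1+\epsilon}+C\eta\nu .$$
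Let $V_t=\Phi_{D_t}(w_t)$. Then $|V_t|\le C$, and $|V_t-\Phi_D(z_t)|\le C\nu$ within the window. Therefore
$$\frac{\mathcal E_j}{M+1+\epsilon}\le V_{jJ}-V_{(j+1)J}+C\tau\nu,\qquad\text{and so}\qquad\frac1L\sum_{j<L}\mathcal E_j\le C\Big(\frac1L+\tau\nu\Big).\tag{A.2}$$

By (6.1) and the Cauchy–Schwarz inequality, $\|w_t-w_{t_0}\|\le C\sqrt{\tau\mathcal E_j}+C\tau\nu$ throughout the window. For large $c$, the last term is at most $\zeta/2$. A window that is not quiet then has $\mathcal E_j\ge\zeta^2/(C\tau)$. By (A.2), the fraction of such windows is at most $C\tau\zeta^{-2}(1/L+\tau\nu)$, which is at most $\delta$ for large $c$.

Likewise, (A.2) bounds the mean of $\|\nabla\Phi_D(z_t)\|^2$ over the first $L$ windows by $\delta^2$. Since $\|\nabla\Phi_{D_t}(w_t)-\nabla\Phi_D(z_t)\|\le C\nu\le\delta$, the gradient bound follows. ∎

### A.4 Proof of Lemma 6.4

Let $H=\nabla^2\Phi_D(w_{t_0})$. The matrix $D^{-1}H$ is self-adjoint for the inner product defined by $D$. Its smallest eigenvalue is $-h$, where $\delta/C\le h\le C$. Choose $p$ so that $D^{-1}p$ is a corresponding eigenvector and $\|p\|_1=\sigma/J$. Then
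$$\|p\|\ge\frac{\eta\sigma}{\tau\sqrt d}.$$

The noise of the window is uniform on $\mathcal K=[-1,1]^{dJ}$. Let $\mathcal Q\subseteq\mathcal K$ be the set of noises for which the window is quiet. Put $\Delta=(p/\sigma,\dots,p/\sigma)$, so that $\|\Delta\|_1=1$. The union of $\mathcal K$ and $\mathcal K-\Delta$ has volume at most $\frac32\operatorname{vol}\mathcal K$. It therefore suffices to prove that $\mathcal Q$ and $\mathcal Q-\Delta$ are disjoint.

Suppose that $\xi$ and $\xi+\Delta$ both lie in $\mathcal Q$. A hat will denote a quantity in the second run minus the same quantity in the first. The runs share their past, so $\hat w_{t_0}=\hat z_{t_0}=\hat m_{t_0-1}=0$. Put
$$Y_t=\|p\|+\max_{t_0\le s\le t}\|\hat w_s\| .$$
Both runs are quiet, so for $t_0\le t<t_0+J$,
$$\|\hat g_t-\nabla^2\mathcal R(w_{t_0})\hat w_t-p\|\le M\zeta\|\hat w_t\| .$$
It follows that $\|\hat g_t\|,\|\hat m_t\|\le CY_t$ and $\|\hat z_t-\hat w_t\|\le C\eta Y_t$. Since $C\eta\le1/2$,
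$$Y_t\le2\Big(\|p\|+\max_{t_0\le s\le t}\|\hat z_s\|\Big).\tag{A.3}$$

Each $\sqrt{v_t[k]}$ is a weighted Euclidean norm of the sequence $(g_s[k])_{s\le t}$, with weights at most $1-\beta_2$. The triangle inequality for this norm gives
$$\|\hat D_{t+1}\|\le\Big((1-\beta_2)\sum_{s=t_0}^t\|\hat g_s\|^2\Big)^{1/2}\le C\nu Y_t .$$
Together with Lemma 6.2, this shows that the vectors $(D_{t+1}^{-1}-D^{-1})m_t$ in the two runs differ by at most $C\nu Y_t$. Subtract the two copies of (A.1) and use $\nu\le\zeta$ to get
$$\hat z_{t+1}=(I-\eta D^{-1}H)\hat z_t-\eta D^{-1}p+\eta e_t',\qquad\|e_t'\|\le C\zeta Y_t.\tag{A.4}$$

Put $\theta=1+\eta h$. Since $\eta$ is small, the eigenvalues of $I-\eta D^{-1}H$ lie in $[0,\theta]$. Its $s$-th power thus has norm at most $C\theta^s$. Define $x_s=\theta^{-s}\hat z_{t_0+s}$ and $x^*=\max_{0\le s\le J}\|x_s\|$. By (A.3), $Y_{t_0+s}\le2\theta^s(\|p\|+x^*)$. Unrolling (A.4) gives
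$$\Big\|x_s+\frac{1-\theta^{-s}}hD^{-1}p\Big\|\le C\tau\zeta\,(\|p\|+x^*)\qquad(0\le s\le J).\tag{A.5}$$

For large $c_2$ we have $C\tau\zeta\le1/2$, and (A.5) gives $x^*\le C\|p\|/\delta$. The right side of (A.5) is then at most $C\tau\zeta\|p\|/\delta$.

For large $c_1$ we have $\theta^J\ge e^{h\tau/2}\ge2$, so the vector $(1-\theta^{-J})h^{-1}D^{-1}p$ has norm at least $\|p\|/C$. Taking $c_2$ large relative to $c_1$ makes the error in (A.5) at most half of this norm. We conclude that
$$\|\hat z_{t_0+J}\|\ge\frac{\theta^J\|p\|}C\ge\frac1{C\tau}\exp\Big(\frac{\delta\tau}C-\log\frac1{\eta\sigma}\Big).$$
Recall that $P^{c_1}\le\tau\le2P^{c_1}$ and $P=(Q/\delta)\log\frac1{\eta\sigma}$. For a large absolute constant $c_1$, the right side exceeds $2(\rho+1)$. This contradicts Lemma 6.2. ∎

### A.5 Proof of Lemma 6.5

Write $X=X(w)$ and $G=\nabla F(X)$. For a direction $Z\in\mathbb R^{N\times r}$,
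$$\nabla^2\mathcal R(w)[Z,Z]=\frac2r\langle G,ZZ^\top\rangle+\nabla^2F(X)[\dot X,\dot X],\qquad\dot X=\frac{WZ^\top+ZW^\top}r.\tag{A.6}$$
By homogeneity,
$$2\langle G,X\rangle=\langle\nabla\mathcal R(w),w\rangle=\langle\nabla\Phi_D(w),w\rangle-\lambda w^\top Dw.\tag{A.7}$$
Fix $Y\succeq0$ with $\operatorname{diag}Y\le1$. Let $Z_0$ have $r$ independent columns with law $\mathcal N(0,Y)$.

*The case $r>N$.* Let $\Pi$ be the orthogonal projection onto an $(r-N)$-dimensional subspace of $\ker W$, and take $Z=Z_0\Pi$. Then
$$\dot X=0,\qquad\mathbb E\,ZZ^\top=(r-N)Y,\qquad\mathbb E\,Z[a,j]^2=Y[a,a]\,\Pi[j,j]\le1 .$$
Apply the curvature hypothesis to $Z$ and take expectations. By (A.6),
$$2(1-N/r)\langle G,Y\rangle\ge-\Gamma\lambda\operatorname{tr}D-sd .$$
Put $Y'=(1-N/r)Y/(\Gamma\lambda^2)$. The last inequality and (A.7) give $\langle G,X-Y'\rangle\le\Xi$. By convexity, $F(X)\le F(Y')+\Xi$. Minimizing over $Y$ proves the first claim.

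*The logistic loss.* Take $Z=Z_0$. For each $i$, put $\alpha_{i,a}=\sum_b|A_i[a,b]|$, so that $\sum_a\alpha_{i,a}\le B$. We have $|Y[a,b]|\le1$ and $|X[a,b]|\le\sqrt{X[a,a]X[b,b]}$. Hence
$$\mathbb E\langle A_i,\dot X\rangle^2=\frac4r\operatorname{tr}(A_iYA_iX)\le\frac4r\Big(\sum_a\alpha_{i,a}\sqrt{X[a,a]}\Big)^2\le\frac{4B}r\sum_a\alpha_{i,a}X[a,a].$$
Since $\ell''\le1/4$, the curvature hypothesis and (A.6) give
$$2\langle G,Y\rangle\ge-\Gamma\lambda\operatorname{tr}D-sd-\frac Br\sum_a\alpha_aX[a,a].$$
We conclude as before, with $Y'=Y/(\Gamma\lambda^2)$. ∎

## Appendix B. Proofs of the Remaining Results

### B.1 Proof of Corollary 4.4

Scaling a maximizer for $\gamma_{\rm sdp}$ shows that $\mathrm{OPT}((1-N/r)/\lambda^2)\le\ell(q)\le e^{-q}$. By (4.2), $F(\bar X_T)\le2e^{-q}$. Each margin $q_i=y_i\langle A_i,\bar X_T\rangle$ therefore satisfies $\ell(q_i)\le2ne^{-q}\le1/2$. In particular, $q_i>0$.

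Since $\ell(z)\ge e^{-z}/2$ for $z\ge0$, we get $q_i\ge q-\log(4n)$. Dividing by $\max_a\bar X_T[a,a]\le(1+\delta)/\lambda^2$ proves the lower bound. The upper bound is the definition of $\gamma_{\rm sdp}$. ∎

### B.2 Proof of Proposition 4.5

Put $\omega_T=\max_{t\le T}\|w_t\|_\infty$. The second bound in Lemma 6.1 and $\kappa\ge1$ give
$$\lambda^2\omega_T^2\le1+\lambda^2\|w_0\|_\infty^2+\log\Big(1+\frac{(G_0(1+\omega_T)+1)^2}{\epsilon^2}\Big).$$
The right side grows only logarithmically in $\omega_T$. Thus $\omega_T$, and hence $\chi_T$, is bounded in terms of $G_0,\lambda,\epsilon$ and $w_0$. Apply the second bound of Lemma 6.1 again and let $T\to\infty$. ∎

### B.3 Proof of Theorem 4.6

Consider a fixed point, and write $g=\nabla\mathcal R(w)$, $H=\nabla^2\mathcal R(w)$ and $D=\operatorname{diag}(|g|+\epsilon)$. The fixed-point equations are $m=g$, $v=g^2$ and $\nabla\Phi_D(w)=0$. They give $\lambda|w[k]|=1-\epsilon/D[k]<1$, and hence $S(w,D)\le2d\epsilon$.

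The AdamW map is differentiable at this point, on its domain $v\ge0$. This includes coordinates with $g[k]=0$, where $m/(\sqrt v+\epsilon)=m/\epsilon+O(|m|\sqrt v)$.

Let $\Omega=\operatorname{diag}(|g|)D^{-1}$, whose diagonal entries lie in $[0,1)$. For real $z>1$, put $a_i=(1-\beta_i)z/(z-\beta_i)$ for $i=1,2$. Then $0<a_2<a_1\le1$, and
$$a_1-a_2=\frac{z(z-1)(\beta_2-\beta_1)}{(z-\beta_1)(z-\beta_2)}.$$

Perturb $w_t$ by $z^tx$, $m_t$ by $z^ta_1Hx$, and $v_t$ by $2z^ta_2\operatorname{diag}(g)Hx$. These perturbations solve the linearized recursions for $m$ and $v$. They also solve the linearized recursion for $w$ exactly when
$$(z-1+\eta\lambda)x=-\eta D^{-1}(a_1I-a_2\Omega)Hx .$$
Thus $z$ is an eigenvalue of the Jacobian whenever the symmetric matrix
$$\mathcal M(z)=H+\frac{z-1+\eta\lambda}\eta\,D(a_1I-a_2\Omega)^{-1}$$
is singular.

The matrix $\mathcal M(z)$ is continuous on $(1,\infty)$ and positive definite for large $z$. Linear stability forces it to be nonsingular, and therefore positive definite, for all $z>1$. Since $(a_1I-a_2\Omega)^{-1}\preceq(a_1-a_2)^{-1}I$, setting $z=1+s$ gives
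$$H+\lambda\,\frac{(s+\eta\lambda)(s+1-\beta_2)(s+1-\beta_1)}{\eta\lambda\,s\,(1+s)(\beta_2-\beta_1)}\,D\succ0\qquad\text{for all }s>0 .$$
Choose $s=\eta\lambda\sqrt\kappa$. The fraction then equals $\Gamma/(1+s)$, so $H+\Gamma\lambda D\succ0$. Since $\Gamma\ge1$, Lemma 6.5 applies with no curvature error and with $\Xi\le d\epsilon/\lambda$. ∎

### B.4 Proof of Corollary 5.2

For an embedding model, $B=1$. The off-diagonal block of $\bar X_T$ lies in the max-norm ball of radius $2\lambda^{-2}$. By Grothendieck's inequality, this ball is contained in $2K_G\lambda^{-2}$ times the convex hull of at most $2^N$ sign matrices. Massart's finite-class bound shows that its Rademacher complexity is $O(\lambda^{-2}\sqrt{N/n})$.

The logistic loss is $1$-Lipschitz, and predictions in this ball have absolute value at most $2\lambda^{-2}$. By the contraction and bounded-difference inequalities, with probability at least $1-\delta$ the empirical and population losses differ by $O\big(\lambda^{-2}\sqrt{(N+\log(1/\delta))/n}\big)$, uniformly over the ball. Apply this to $\bar X_T$ and to the best predictor of max-norm at most $\lambda^{-2}$, and use (4.3). ∎
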